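# Non-Excludable Bilateral Trade with Logarithmically Many Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

Two organizations with $n$ members each must decide whether to trade, and no member can be excluded from the outcome. Valuations are private and independent, with one known prior on $[0,1]$ for each side. If members can be charged individually, the efficient decision can be made truthfully. Xu, Zhang and Conitzer showed that with one payment per side, deterministic and smooth randomized truthful mechanisms can remain inefficient as $n\to\infty$. We ask how many fees efficiency requires. The designer forms groups, each group has a fee, and each member pays the sum of the fees of her groups.

We show that $\mathrm{poly}(1/\varepsilon)\log n$ overlapping groups suffice to come within $\varepsilon\sqrt n$ of the first-best gains-from-trade. Our mechanism is randomized, dominant-strategy truthful in expectation, and strongly budget balanced. The dependence on $n$ is optimal when the priors have equal means and the buyers' prior has at least four support points. In that case, for every small fixed $\varepsilon$, a $1-\varepsilon$ fraction of the first best takes $\Theta(\log n)$ groups. It takes $\Theta(n)$ groups if they must be disjoint, and $\Omega(\sqrt n)$ if the allocation function must be smooth.

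## 1 Introduction

When one organization buys something from another, the decision binds all of their members. Ideally, they trade exactly when the buyers' total value exceeds the sellers' total cost. Values and costs are private, so payments must give members a reason to report them honestly.

With individual payments, the mechanisms of Clarke (1971) and Groves (1973) do this. Organizations, however, rarely compute a separate price for each member. Xu, Zhang and Conitzer (2024) therefore studied the opposite extreme, where all buyers make one payment and all sellers get one receipt. If the expected value exceeds the expected cost, always trading is efficient in the limit. If the expectations are equal, the reports matter, and shared payments are costly. For uniform values and a constant cost of $1/2$, they proved that deterministic truthful mechanisms obtain at most a $\sqrt3/2+o(1)$ fraction of the first best, and that smooth randomized ones obtain a vanishing fraction.

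Real fee schedules lie between these extremes. Suppose a housing cooperative buys a garden from its neighbor. A resident's dues may consist of a base fee, a surcharge for her building, and another for her floor. The board sets only a few numbers, each shared by many residents, yet residents pay many different totals because the groups overlap. This suggests our question: *how many shared fees are needed to trade efficiently?*

Group membership carries no information in our model, since members of a side have the same prior. Additional fees can help only by changing which decision rules can be made truthful.

### 1.1 Our Results

Our main result is that logarithmically many fees suffice (Theorem 4.1). For $n\ge\mathrm{poly}(1/\varepsilon)$, we construct $\mathrm{poly}(1/\varepsilon)\log n$ groups that do not depend on the priors. For every pair of priors, they support a randomized, exactly truthful and strongly budget balanced mechanism that loses at most $\varepsilon\sqrt n$ against the first best.

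Now fix priors with equal means, not both point masses. The first best is then $\Theta(\sqrt n)$. Any $\omega(\log n)$ number of groups therefore allows efficiency in the limit, and the mechanism is also individually rational for each side with probability tending to one (Corollary 4.1). This includes the hard instance above.

We complement this with two lower bounds for equal means. First, if the buyers' prior has at least four support points, a constant fraction of the first best is lost whenever a constant fraction of the buyers can be paired with others in exactly the same groups (Theorem 5.1). Second, a smooth mechanism with $d$ groups has gains-from-trade at most $d/2$ (Theorem 5.2). Under these assumptions on the priors, for every small fixed $\varepsilon$:

| Mechanisms allowed | Groups needed for a $1-\varepsilon$ fraction of the first best |
|---|---|
| Disjoint groups | $\Theta(n)$ |
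| Overlapping groups, smooth allocation | $\Omega(\sqrt n)$ |
| Overlapping groups | $\Theta(\log n)$ |

Technically, our mechanism is built from *polls*. A poll quotes prices that the fees can express and records who accepts. A sum of functions of polls can be implemented with group fees, provided the sum is monotone and lies in $[0,1]$. The difficulty is to meet these two conditions at every profile, however unlikely, while approximating the efficient rule.

We split the agents into blocks and form groups from the coordinates of an error-correcting code. For each block, polls give a bounded estimate $Y$ of its centered total and a bounded estimate $V$ of the square of that total. We arrange that $V\ge Y^2$ at every profile, with near equality on average. We then combine the blocks through second-order Taylor expansions of a smoothed step function. Because $V-Y^2$ is nonnegative, it acts as the variance of a Gaussian noise, and this makes the resulting rule monotone.

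## 2 Related Work

**Bilateral trade.** Myerson and Satterthwaite (1983) showed that efficiency, incentive compatibility, individual rationality and budget balance conflict for one buyer and one seller. Hagerty and Rogerson (1987) connected dominant-strategy trade to posted prices. The closest work to ours is Xu, Zhang and Conitzer (2024), whose model is our case of two groups. We use their benchmark and their side-by-side notion of individual rationality. We know of no earlier bounds on the number of overlapping groups that efficiency requires.

**Public projects and collective bidders.** Bahrani, Garimidi and Roughgarden (2023) and Chen and Zhou (2025) study auctions whose bidders are groups. Guo (2026) gives asymptotically optimal redistribution for public projects, also by analytic approximation of a function of the reported total. These works allow individual payments. We borrow the idea of balancing the budget through agents whose reports are ignored from Green and Laffont (1979) and Faltings (2005).

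**Techniques.** Linear constraints on payments force mixed derivatives or differences to vanish. This idea appears in Laffont and Maskin (1980) and Walker (1980), and our lower bounds extend its use by Xu, Zhang and Conitzer. Lemma 5.1 is a form of comonotonic modularity (Couceiro and Marichal 2013). Theorem 5.2 uses the symmetrization method for polynomials (see Nisan and Szegedy 1994). Our construction uses the Gilbert–Varshamov argument, second-order moment matching as in Lindeberg's proof of the central limit theorem, and band-limited kernels as in deconvolution (Stefanski and Carroll 1990).

## 3 Preliminaries

There are $n$ buyers with values drawn from $F$ and $n$ sellers with costs drawn from $G$. Both priors are on $[0,1]$, and all draws are independent. The *type* $z_i$ of an agent is her value if she is a buyer, and minus her cost if she is a seller. Her type interval is thus $[0,1]$ or $[-1,0]$. The surplus from trading is $S=\sum_i z_i$.

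Before any reports are made, the designer chooses *groups* $C_1,\dots,C_d$, each contained in one side. A mechanism maps reports to a probability of trade $x\in[0,1]$ and fees $q_1,\dots,q_d\in\mathbb R$, all Borel measurable. Agent $i$ pays
$$p_i=\sum_{k:\,i\in C_k}q_k$$
and has utility $z_ix-p_i$. A negative payment is a receipt. The realized fees may depend on whether the trade occurs, in which case $q_k$ and $p_i$ denote expectations over this coin.

We use the following properties.

- *Incentive compatibility (IC):* truthful reporting maximizes $z_ix-p_i$, whatever the others report.
- *Strong budget balance (SBB):* the realized payments always sum to zero.
- *Individual rationality (IR):* an outcome is IR if the buyers' total realized utility and the sellers' total realized utility are both nonnegative. We measure its probability over the types and the coin.

The gains-from-trade are $\mathrm{GFT}=\mathbf E[Sx]$. The first best is $\mathrm{FB}=\mathbf E[S^+]$, where $t^+=\max\{t,0\}$. A sequence of mechanisms is *efficient in the limit* if $\mathrm{GFT}/\mathrm{FB}\to1$.

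We need four standard facts.

1. *Myerson's payment identity* (Myerson 1981). In an IC mechanism, with the other reports fixed, $x$ is nondecreasing in agent $i$'s report, and $p_i(b')-p_i(b)=b'x(b')-bx(b)-\int_b^{b'}x(t)\,dt$.
2. *Hoeffding's inequality.* If the $y_j$ are independent and centered, each ranging over an interval of length $1$, then $\Pr[\sum_j e_jy_j\ge t]\le\exp(-2t^2/\sum_je_j^2)$ for $t>0$.
3. *The mean central limit theorem* (see Goldstein 2010). If $U$ is a sum of independent centered variables bounded in absolute value by $b$, then $\mathbf E[U^+]=\sqrt{\operatorname{Var}(U)/(2\pi)}+O(b)$.
4. *Bernstein's inequality.* A polynomial $f$ of degree at most $d$ satisfies $|f'(0)|\le d\max_{[-1,1]}|f|$.

By Fact 3, $\mathrm{FB}=\Theta(\sqrt n)$ for fixed priors that have equal means and are not both point masses.

## 4 Overlapping Groups: A Nearly Efficient Mechanism

In this section we construct the mechanism behind the following theorem.

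**Theorem 4.1.** *There is an absolute constant $c$ such that for all $\varepsilon\in(0,1/2]$ and $n\ge\varepsilon^{-c}$, one can choose at most $\varepsilon^{-c}\log_2n$ groups with the following property. For all $F$ and $G$, there is a randomized IC and SBB mechanism for which*

(a) *$\mathrm{GFT}\ge\mathrm{FB}-\varepsilon\sqrt n$;*

(b) *IR fails with probability at most $\varepsilon+\Pr[|S|\le\varepsilon\sqrt n]$;*

(c) *all payments are bounded in absolute value by a constant depending only on $\varepsilon$.*

Letting $\varepsilon$ tend to zero slowly, and applying the central limit theorem in (b), gives the following.

**Corollary 4.1.** *Fix $F$ and $G$ with equal means, not both point masses, and let $d(n)/\log n\to\infty$. There are randomized mechanisms with at most $d(n)$ groups that are IC, SBB, IR with probability $1-o(1)$, and efficient in the limit.*

We first describe the groups, then state the two main lemmas, and finally assemble the mechanism. The proofs are in Appendix A.

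### 4.1 Groups and Polls

A *block* is a set of $s$ agents from one side, where $s\ge2^{20}$ is a power of two. Let $D=20\log_2s$. A set *separates* two agents if it contains exactly one of them.

**Lemma 4.1.** *A block has subsets $A_1,\dots,A_D$ such that*

(a) *every two distinct members are separated by at least $D/3$ of the subsets;*

(b) *the vectors $\chi_r=\big((-1)^{\mathbf 1[i\in A_r]}\big)_i$, for $r\in[D]$, are pairwise orthogonal.*

The groups of a block are $A_1,\dots,A_D$ and the block itself.

Fix an integer $\ell\ge10$. The *price levels* are $\tau_a=\tau_0+a/\ell$ for $a\in[\ell]$, where $\tau_0$ is the left endpoint of the block's type interval. A *poll* is a triple $\pi=(r,a,a')\in[D]\times[\ell]^2$. It quotes the price $t_i^\pi=\tau_a$ to members of $A_r$ and $t_i^\pi=\tau_{a'}$ to the rest of the block. These prices arise from a fee of $\tau_{a'}$ for the block, a fee of $\tau_a-\tau_{a'}$ for $A_r$, and zero fees for the block's other groups.

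The *votes* in $\pi$ are the bits $\mathbf 1[z_i\ge t_i^\pi]$, which the mechanism computes from the reports.

### 4.2 Summarizing and Combining Blocks

Let $X^*=s^{-1/2}\sum_i(z_i-\mathbf Ez_i)$, with the sum over the block. The next lemma summarizes the block by two numbers.

**Lemma 4.2.** *Let $M=25\ell^{10}$. For every prior of the block's members, there are functions $Y_\pi,V_\pi$ of the votes in each poll $\pi$, bounded in absolute value by $M$, whose averages $Y,V$ over all polls satisfy the following.*

(a) *$V\ge Y^2$ at every profile.*

(b) *When one member raises her report, the changes satisfy $|\Delta V|\le M\,\Delta Y$. In particular, $\Delta Y\ge0$.*

(c) *$\mathbf E[(Y-X^*)^2]\le1/\ell^2$ and $\mathbf E[V-Y^2]\le12/\ell^2$.*

Overlap enters here. Every two members are quoted every pair of price levels in some poll, so the square of the rounded total is a sum of functions of polls. The distance of the code lets us bound these functions independently of $s$. If a few coordinates give abnormal votes, the others still separate all pairs. If many do, we can afford to make $V$ large.

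The next lemma turns $m$ such summaries into a probability of trade.

**Lemma 4.3.** *Let $M\ge1$, $m\ge1$ and $u\in\mathbb R$. There is a function $H(Y_1,V_1,\dots,Y_m,V_m)$ on $\mathbb R^{2m}$ that is affine in each pair $(Y_g,V_g)$ and satisfies $|H|\le\prod_g(1+|Y_g|+|V_g|)$. On the region where $Y_g^2\le V_g\le M^2$ for all $g$, it has the following properties.*

(a) *$0\le H\le1$.*

(b) *$H$ does not decrease when one pair changes by $(\Delta Y,\Delta V)$ with $|\Delta V|\le M\,\Delta Y$.*

(c) *For every $\sigma\in\mathbb R$, with an absolute implied constant,*
$$\sigma^+-\sigma H\le4\Big[\Big(u+\sum_gY_g-\sigma\Big)^2+\sum_g(V_g-Y_g^2)\Big]^{1/2}+O(Mm^{1/3}).$$

The total of $m$ normalized blocks fluctuates on the scale $\sqrt m$. The last error term is therefore negligible once $m$ is large compared with $M^6$, and this condition does not involve $n$.

### 4.3 The Mechanism

**Algorithm 1: Coded-Poll Mechanism** (for $\ell\ge10$ and $n\ge2^{20}\ell^{66}$).

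1. **Groups.** Let $s$ be the largest power of two not exceeding $n/\ell^{66}$. On each side, form $\lfloor(1-\ell^{-2})n/s\rfloor$ disjoint blocks, each with its $D+1$ groups. Let $m$ be the total number of blocks. The remaining agents on each side form one *silent group*, and their reports are ignored.

2. **Allocation.** Compute $(Y_g,V_g)$ for each block $g$ by Lemma 4.2. Take $H$ from Lemma 4.3 with $M=25\ell^{10}$ and $u=\mathbf E[S]/\sqrt s-\sum_g\mathbf E[Y_g]$. Trade with probability $x=H(Y_1,V_1,\dots,Y_m,V_m)$.

3. **Fees within blocks.** For a tuple $\boldsymbol\pi=(\pi_1,\dots,\pi_m)$ of polls, one per block, let $H_{\boldsymbol\pi}=H(Y_{\pi_1},V_{\pi_1},\dots,Y_{\pi_m},V_{\pi_m})$. Let $q^{\boldsymbol\pi}$ be the fee vector that produces the prices in these polls. Whether or not trade occurs, charge the average of $H_{\boldsymbol\pi}\,q^{\boldsymbol\pi}$ over all tuples.

4. **Silent fees.** Let $S_B^\circ$ and $S_A^\circ$ be the sums of the reported types of the buyers and of the sellers, with each silent report replaced by its prior mean. If trade occurs, set the two silent fees so that the buyers pay $(S_B^\circ-S_A^\circ)/2$ in total and the sellers receive that amount. Otherwise, set them so that each side pays zero in total.

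An individual term $H_{\boldsymbol\pi}$ need not be monotone or lie in $[0,1]$. Lemmas 4.2 and 4.3 guarantee these properties for the average of the terms, which is $x$.

## 5 Lower Bounds on the Number of Groups

We now show that the logarithm, the overlap and the lack of smoothness are all needed. The results of this section assume neither budget balance nor IR. Their proofs are in Appendix B.

### 5.1 When Groups Are Few or Disjoint: No Efficient Mechanisms

Call two buyers *twins* if they belong to exactly the same groups.

**Theorem 5.1.** *Fix $F$ and $G$ with equal means, where the support of $F$ has at least four points. There is $\gamma>0$ such that, if the buyers contain $k$ disjoint pairs of twins, every IC mechanism has*
$$\frac{\mathrm{GFT}}{\mathrm{FB}}\le1-\frac{\gamma k}{n}+O(n^{-1/2}).$$
*Both $\gamma$ and the implied constant depend only on $F$ and $G$.*

Some condition on the support is necessary, because under a two-point prior one vote reveals an agent's type. The theorem rests on the following identity, which needs no continuity.

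**Lemma 5.1.** *In an IC mechanism, fix all reports except those of two twins. For $0\le a<a'<b<b'\le1$,*
$$x(a',b')-x(a,b')-x(a',b)+x(a,b)=0.$$

With $d$ groups, the buyers have at most $2^d$ membership patterns, or at most $d+1$ if the groups are disjoint. If there are at most $n/2$ patterns, there are at least $n/4$ disjoint pairs of twins. On the other hand, $2n$ singleton groups allow an efficient Groves mechanism. Together with Theorem 4.1, this determines the order of the number of groups.

**Corollary 5.1.** *Let $F$, $G$ and $\gamma$ be as in Theorem 5.1, and fix $0<\varepsilon<\gamma/4$. The least number of groups for which some IC mechanism has $\mathrm{GFT}\ge(1-\varepsilon)\mathrm{FB}$ is $\Theta(\log n)$. For disjoint groups it is $\Theta(n)$.*

### 5.2 When the Allocation Is Smooth: Polynomially Many Groups

**Theorem 5.2.** *Suppose the mean of $F$ is at most the mean of $G$. If an IC mechanism has $d$ groups and its allocation function is $d+1$ times continuously differentiable, then $\mathrm{GFT}\le d/2$.*

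Thus, whenever the means are equal and $\mathrm{FB}=\Theta(\sqrt n)$, a smooth mechanism needs $\Omega(\sqrt n)$ groups to obtain any constant fraction of the first best.

## 6 Discussions

The number of fees that nearly efficient trade requires falls from linear to logarithmic when groups may overlap. The result is asymptotic, and our constants are far from practical: the proof uses $O(\varepsilon^{-132}\log n)$ groups. The mechanism also uses the priors, and its IR guarantee applies to each side as a whole. For fixed priors with expected value below expected cost, the additive guarantee gives no approximation ratio.

Several questions remain open. We do not know whether deterministic mechanisms can be nearly efficient with polylogarithmically many groups. Nor do we know whether $C\log n$ groups, for one fixed $C$, allow a ratio tending to one. Finally, our designer chooses the groups. It would be useful to know which existing fee schedules already suffice.

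## A Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

Identify the block with $\mathbb F_2^k$, where $k=\log_2s\ge20$. Choose $\alpha_1,\dots,\alpha_D\in\mathbb F_2^k$ independently and uniformly, and let $A_r=\{i:\langle\alpha_r,i\rangle=1\}$.

Whether $A_r$ separates $i$ and $j$ depends only on $i-j$. For each nonzero difference, the number of separating sets is binomial with parameters $D$ and $1/2$. By Hoeffding's inequality and a union bound, (a) fails with probability at most $se^{-D/18}=(2e^{-10/9})^k<0.1$.

Two of the $\alpha_r$ coincide with probability at most $D^2/(2s)<0.1$. Distinct characters are orthogonal, so some choice satisfies both (a) and (b). ∎

### A.2 Proof of Lemma 4.2

Set
$$\delta=\ell^{-4},\qquad K=\ell^2,\qquad\Lambda=5\ell^2K^2/\delta=5\ell^{10},$$
so that $M=5\Lambda$. We write $\operatorname{avg}$ for a uniform average.

**Rounding.** Define
$$y_i(a)=\mathbf 1[z_i\ge\tau_a]-\Pr[z_i\ge\tau_a],\qquad\hat z_i=\operatorname{avg}_ay_i(a),\qquad X=s^{-1/2}\sum_i\hat z_i.$$
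The variable $z_i-\mathbf Ez_i-\hat z_i$ is centered and ranges over an interval of length $1/\ell$. Hence $\mathbf E[(X-X^*)^2]\le1/(4\ell^2)$. Also $\mathbf E[X^2]=\mathbf E[\hat z_i^2]\le1/4$.

As a function of $z_i$, the square $\hat z_i^2$ is a step function. Its jump at $\tau_a$ is $\gamma_a/\ell$ for some $|\gamma_a|\le2$. Therefore
$$\hat z_i^2=\mathbf E[X^2]+\operatorname{avg}_a\gamma_ay_i(a).\tag{1}$$

**Weights.** For $J\subseteq[D]$, let $\operatorname{dist}_J(i,j)$ count the $r\in J$ for which $A_r$ separates $i$ and $j$. Write $\operatorname{dist}=\operatorname{dist}_{[D]}$. Call $J$ *large* if $|J|\ge(1-\delta)D$. For large $J$ and $i\ne j$, Lemma 4.1(a) gives $\operatorname{dist}_J(i,j)\ge D/4$, so
$$w_{ij}^J:=D/\operatorname{dist}_J(i,j)\le4.$$

**The functions.** Fix a poll $\pi=(r,a,a')$. Let $a_i\in\{a,a'\}$ be the level quoted to $i$, and abbreviate $y_i=y_i(a_i)$. Let $N(i)$ be the set of members that $A_r$ separates from $i$. With $J$ ranging over large sets, define
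$$Z_\pi=s^{-1/2}\sum_iy_i,$$
$$B_\pi^J=\mathbf E[X^2]+\frac1s\sum_i\gamma_{a_i}y_i+\frac2s\sum_{i\in A_r,\;j\notin A_r}w_{ij}^Jy_iy_j,\qquad B_\pi=\max_JB_\pi^J,$$
$$T_\pi=\max\Big\{|Z_\pi|,\ \max_{i,J}\,s^{-1/2}\Big|\sum_{j\in N(i)}w_{ij}^Jy_j\Big|\Big\}.$$
Let $Y_\pi$ be the point of $[-2K,2K]$ nearest to $Z_\pi$, and let
$$V_\pi=\min\big\{\Lambda,\ \max\{B_\pi,-K\}+(\Lambda+K)(T_\pi-K)^+\big\}.$$
Both are functions of the votes in $\pi$. They are bounded by $M$, since $-K\le V_\pi\le\Lambda$. Moreover,
$$V_\pi<\Lambda\quad\Longrightarrow\quad T_\pi<K+1,\quad Y_\pi=Z_\pi,\quad V_\pi\ge B_\pi.\tag{2}$$

For every $r$ we have $\operatorname{avg}_{a,a'}Z_\pi=X$. If $A_r$ separates $i$ and $j$, then $\operatorname{avg}_{a,a'}y_iy_j=\hat z_i\hat z_j$. Let $J$ be large, with $|J|=(1-\beta)D$. Each pair is separated by exactly $D/w_{ij}^J$ coordinates of $J$. Together with (1) and $|\hat z_i|\le1$, this gives
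$$\frac1D\sum_{r\in J}\operatorname{avg}_{a,a'}B^J_{(r,a,a')}=\frac{1-\beta}{s}\sum_i\hat z_i^2+\frac1s\sum_{i\ne j}\hat z_i\hat z_j\ \ge\ X^2-\beta.\tag{3}$$

**Proof of (a).** Fix a profile. Call $r$ *bad* if $V_{(r,a,a')}=\Lambda$ for some $a,a'$. Let $\beta$ be the fraction of bad coordinates.

If $\beta>\delta$, then $V\ge\delta\Lambda/\ell^2-K=5K^2-K\ge4K^2\ge Y^2$.

If $\beta\le\delta$, the set $J$ of the remaining coordinates is large. By (2), $Y=(1-\beta)X+\beta Y'$ for some $|Y'|\le2K$. Convexity gives $Y^2\le X^2+4\beta K^2$. Each bad $r$ has $\operatorname{avg}_{a,a'}V_\pi\ge\Lambda/\ell^2-K\ge4K^2+1$. By (2) and (3),
$$V\ge X^2-\beta+\beta(4K^2+1)\ge Y^2.$$

**Proof of (b).** It suffices to prove the inequality for each poll. When $i$ raises her report, either the votes are unchanged or $y_i$ increases by one. Thus $\Delta Y_\pi\ge0$.

Suppose $\Delta V_\pi\ne0$. By (2), $T_\pi<K+1$ at one of the two profiles. Then $|Z_\pi|\le K+2\le2K$ at both, so $\Delta Y_\pi=s^{-1/2}$.

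The sum $\sum_{j\in N(i)}w_{ij}^Jy_j$ does not involve $y_i$, and its absolute value is at most $(K+1)\sqrt s$. Hence $|\Delta B_\pi^J|\le(2K+4)s^{-1/2}$ for every large $J$, and the same bound holds for $B_\pi$. Also $|\Delta T_\pi|\le4s^{-1/2}$. Therefore
$$|\Delta V_\pi|\le\big(2K+4+4(\Lambda+K)\big)s^{-1/2}\le5\Lambda\,\Delta Y_\pi.$$

**Proof of (c).** Fix a poll. Under the prior, the $y_i$ are independent and centered, with variance at most $1/4$. We make three estimates.

*Step 1: $T_\pi$ is rarely large.* For large $J$, put $\Gamma_{ij}=\operatorname{avg}_{r'\in J}\chi_{r'}(i)\chi_{r'}(j)$. Since $\operatorname{dist}_J(i,j)=|J|(1-\Gamma_{ij})/2$, for $i\ne j$ we have
$$w_{ij}^J=\frac{2D}{|J|}+e_{ij},\qquad e_{ij}=w_{ij}^J\Gamma_{ij}.$$
Lemma 4.1(b) gives $\sum_j\Gamma_{ij}^2=s/|J|$, so $\sum_{j\ne i}e_{ij}^2\le32s/D$. By Hoeffding's inequality,
$$\Pr\Big[\Big|\sum_{j\in N(i)}e_{ij}y_j\Big|>\frac{K\sqrt s}{2}\Big]\le2e^{-K^2D/64}.$$
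There are at most $s2^D\le4^D$ choices of $(i,J)$. As $K\ge100$, the union of these events has probability at most $2e^{-K^2/128}$.

Except with probability $4e^{-K^2/32}$, the sums of the $y_j$ over $A_r$ and over its complement are both at most $K\sqrt s/8$ in absolute value. Each $N(i)$ is one of these two sets, and $2D/|J|\le4$. Outside the exceptional events, therefore, $T_\pi\le K$. Thus
$$\Pr[T_\pi>K]\le6e^{-K^2/128}.\tag{4}$$

*Step 2: maximizing over $J$ costs little.* For $k\ge0$ and a tuple $R\in[D]^k$, define
$$U_R=\frac{2D}{s}\sum_{i\in A_r,\;j\notin A_r}y_iy_j\,\frac{\mathbf 1[A_{r'}\text{ separates }i,j\text{ for every entry }r'\text{ of }R]}{\operatorname{dist}(i,j)^{k+1}}.$$
The products $y_iy_j$ in this sum are orthogonal, and there are at most $s^2/4$ of them. Hence
$$\mathbf E[U_R^2]\le\frac{4D^2}{s^2}\cdot\frac{s^2}{4}\cdot\frac1{16}\Big(\frac3D\Big)^{2k+2}\le\Big(\frac3D\Big)^{2k}.$$
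For large $J$, the geometric series $1/\operatorname{dist}_J=\sum_{k\ge0}\operatorname{dist}_{J^c}^k/\operatorname{dist}^{k+1}$ converges. With the Cauchy–Schwarz inequality, it gives
$$B_\pi^J-B_\pi^{[D]}=\sum_{k\ge1}\ \sum_{R\in(J^c)^k}U_R\le\sum_{k\ge1}(\delta D)^{k/2}\Big(\sum_{R\in[D]^k}U_R^2\Big)^{1/2}.$$
The right side does not depend on $J$. Maximizing over $J$ and taking expectations,
$$\mathbf E\big[B_\pi-B_\pi^{[D]}\big]\le\sum_{k\ge1}(3\sqrt\delta)^k\le6\sqrt\delta.\tag{5}$$

*Step 3: truncation costs little.* We have $\mathbf E[B_\pi^{[D]}]=\mathbf E[X^2]$. The first two terms of $B_\pi^{[D]}$ total at most $3$ in absolute value. The third is $U_R$ for the empty tuple, and has second moment at most $1$. So $\mathbf E[(B_\pi^{[D]})^2]\le16$. The inequality $(t-K)^+\le t^2/(4K)$ now gives $\mathbf E[(-B_\pi^{[D]}-K)^+]\le4/K$.

Since $B_\pi\ge B_\pi^{[D]}$, the definition of $V_\pi$ implies
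$$V_\pi\le B_\pi+(-B_\pi^{[D]}-K)^++(\Lambda+K)\mathbf 1[T_\pi>K].$$
Using (4), (5) and $\ell\ge10$, and averaging over polls,
$$\mathbf E[V]\le\mathbf E[X^2]+\frac{10}{\ell^2}+60\ell^{10}e^{-\ell^4/128}\le\mathbf E[X^2]+\frac{11}{\ell^2}.\tag{6}$$

Next, $\mathbf E[Z_\pi^4]\le1$, so $\mathbf E[(Y_\pi-Z_\pi)^2]\le\mathbf E[Z_\pi^4]/(4K^2)\le K^{-2}$. Averaging over polls gives $\|Y-X\|_2\le\ell^{-2}$, where $\|\cdot\|_2$ is the $L^2$ norm under the prior. Hence
$$\|Y-X^*\|_2\le\ell^{-2}+\frac1{2\ell}\le\frac1\ell.$$
Finally, $\mathbf E[Y^2]\ge\mathbf E[X^2]-2\|X\|_2\|Y-X\|_2\ge\mathbf E[X^2]-\ell^{-2}$. With (6), this gives $\mathbf E[V-Y^2]\le12/\ell^2$. ∎

### A.3 Proof of Lemma 4.3

**The kernel.** Let
$$\psi_1(t)=\frac1{2\pi}\int_{-1}^1(1-|\xi|)^2e^{\mathrm i\xi t}\,d\xi=\frac2\pi\cdot\frac{t-\sin t}{t^3}.$$
This is a probability density lying between two positive multiples of $1/(1+t^2)$.

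For $k\ge1$, consider $\xi^k(1-|\xi|)^2$, extended by zero outside $[-1,1]$. It is continuously differentiable and bounded by $1$, and its derivative has total variation $O(k^2)$. Two integrations by parts give $|\psi_1^{(k)}(t)|=O(k^2/(1+t^2))$. So there is an absolute constant $A\ge1$ with $|\psi_1^{(k)}|\le A^k\psi_1$ for all $k\ge0$.

Set $\rho=1/(5Mm^{1/3})$, $\lambda=A/\rho$ and $\psi(t)=\psi_1(t/\lambda)/\lambda$. Then $|\psi^{(k)}|\le\rho^k\psi$. For an entire function $f(w)=\sum_kf_kw^k$ with real coefficients, define
$$\|f\|=\sum_k|f_k|\rho^k,\qquad f(\partial)\psi=\sum_kf_k\psi^{(k)}.$$
This norm is submultiplicative, and
$$|f(\partial)\psi|\le\|f\|\,\psi\quad\text{pointwise}.\tag{7}$$
The Fourier transform of $\psi$ has compact support. Applying $f(\partial)$ therefore amounts to inserting the factor $f(\mathrm i\xi)$ in its Fourier integral.

**The function.** Let $\Psi$ be the distribution function of $\psi$. Put
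$$P_g(w)=1+Y_gw+\tfrac12V_gw^2,\qquad H=\Big[\prod_gP_g(\partial)\,\Psi\Big](u).$$
This is affine in each pair. Since $\Psi$ and all its derivatives are bounded by $1$, the stated bound on $|H|$ holds.

**Positivity.** Assume now that $Y_g^2\le V_g\le M^2$ for all $g$. Write $P_g=E_gR_g$, where
$$E_g(w)=\exp\big(Y_gw+\tfrac12(V_g-Y_g^2)w^2\big).$$
The functions $P_g$ and $E_g$ agree to second order, so $R_g=P_g/E_g$ is entire and equals $1+O(w^3)$. If its $k$th coefficient is weighted by $M^{-k}$, the absolute values sum to at most $\frac52e^{3/2}<12$. Hence
$$\|R_g-1\|\le12(M\rho)^3\le\frac1{10m}.$$

Take any $I\subseteq[m]$ and $|v|\le M$, and let $R=(1+vw/2)\prod_{g\in I}R_g$. Then $\|R-1\|\le1.1e^{0.1}-1<1$. By (7), $0\le R(\partial)\psi\le2\psi$.

Let $W_I$ be Gaussian, possibly degenerate, with mean $\sum_{g\in I}Y_g$ and variance $\sum_{g\in I}(V_g-Y_g^2)$. Its characteristic function is $\prod_{g\in I}E_g(\mathrm i\xi)$. Applying $\prod_{g\in I}E_g(\partial)$ thus averages over a shift by $W_I$. We conclude that, for all $t$,
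$$0\le\Big[\big(1+\tfrac v2\partial\big)\prod_{g\in I}P_g(\partial)\,\psi\Big](t)\le2\,\mathbf E[\psi(t+W_I)].\tag{8}$$

**Proof of (a).** Let $h=\prod_gP_g(\partial)\psi$, which is nonnegative by (8). The function $\psi$ and its derivatives vanish at infinity. Hence $H=\int_{-\infty}^uh$ and $1-H=\int_u^\infty h$, and both are nonnegative.

**Proof of (b).** If $\Delta Y=0$, nothing changes. Otherwise, suppose pair $g$ changes. The change in $H$ is $\Delta Y$ times the middle expression in (8), with $I=[m]\setminus\{g\}$, $v=\Delta V/\Delta Y$ and $t=u$. It is therefore nonnegative.

**Proof of (c).** Let $W=W_{[m]}$, and let $\eta$ be independent of $W$ with density $\psi$. Integrating (8) gives
$$H\le2\Pr[u+W-\eta\ge0],\qquad1-H\le2\Pr[u+W-\eta<0].$$
The quantity $\sigma^+-\sigma H$ equals $|\sigma|H$ for $\sigma\le0$ and $\sigma(1-H)$ for $\sigma>0$. In both cases it is at most
$$2|\sigma|\Big(\Pr\big[|u+W-\sigma|\ge|\sigma|/2\big]+\Pr\big[|\eta|\ge|\sigma|/2\big]\Big).$$
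By Markov's inequality and $\Pr[|\eta|\ge t]=O(\lambda/t)$, this is at most $4\,\mathbf E|u+W-\sigma|+O(\lambda)$. The Cauchy–Schwarz inequality gives (c). ∎

### A.4 Proof of Theorem 4.1

Run Algorithm 1 with $\ell=\lceil C/\varepsilon^2\rceil$, where $C\ge10$ is a sufficiently large absolute constant. We have $m\le2n/s\le4\ell^{66}$. Each silent group has between $n/\ell^2$ and $2n/\ell^2$ members.

There are $m(D+1)+2=O(\ell^{66}\log n)$ groups, and they do not depend on the priors. For a sufficiently large absolute $c$, this number is at most $\varepsilon^{-c}\log_2n$, and $n\ge\varepsilon^{-c}$ implies $n\ge2^{20}\ell^{66}$.

**IC and SBB.** By parts (a) and (b) of Lemmas 4.2 and 4.3, $x$ lies in $[0,1]$ and is nondecreasing in each report. Silent agents have no influence on the outcome, so consider a member $i$ of a block. Since $H$ is affine in each pair,
$$x=\operatorname{avg}_{\boldsymbol\pi}H_{\boldsymbol\pi},\qquad p_i=\operatorname{avg}_{\boldsymbol\pi}t_i^{\boldsymbol\pi}H_{\boldsymbol\pi},$$
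where $t_i^{\boldsymbol\pi}$ is the price quoted to $i$.

Fix the other reports. The term $H_{\boldsymbol\pi}$ depends on her report $b$ only through $\mathbf 1[b\ge t_i^{\boldsymbol\pi}]$. Collecting terms by price level gives
$$x(b)=x_0+\sum_a\kappa_a\mathbf 1[b\ge\tau_a],\qquad p_i(b)=p_0+\sum_a\tau_a\kappa_a\mathbf 1[b\ge\tau_a],$$
with the same coefficients $\kappa_a$ in both. Monotonicity of $x$ gives $\kappa_a\ge0$. Up to a term independent of $b$, her utility is $\sum_a\kappa_a(z_i-\tau_a)\mathbf 1[b\ge\tau_a]$. The report $b=z_i$ maximizes every summand, so the mechanism is IC. It is SBB by Step 4 of the algorithm.

**Proof of (a).** Put $\sigma=S/\sqrt s$. By the choice of $u$,
$$u+\sum_gY_g-\sigma=\sum_g\big(Y_g-\mathbf E[Y_g]-X_g^*\big)-s^{-1/2}\sum_{i\text{ silent}}(z_i-\mathbf Ez_i).$$
The summands are independent and centered. By Lemma 4.2(c), the second moment is at most $m/\ell^2+n/(s\ell^2)\le3n/(s\ell^2)$. The same lemma gives $\sum_g\mathbf E[V_g-Y_g^2]\le24n/(s\ell^2)$. Lemma 4.3(c) and Jensen's inequality yield
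$$\mathrm{FB}-\mathrm{GFT}=\sqrt s\;\mathbf E[\sigma^+-\sigma x]\le\frac{4\sqrt{27n}}{\ell}+O\big(Mm^{1/3}\sqrt s\big).$$
The last term is $O(\ell^{10}\cdot\ell^{22}\cdot\ell^{-33}\sqrt n)=O(\sqrt n/\ell)$. For $C$ large enough,
$$\mathrm{FB}-\mathrm{GFT}\le\tfrac12\varepsilon^2\sqrt n,\tag{9}$$
which implies (a).

**Proof of (b).** Without trade, each side has total utility zero. Let $S_B$ and $S_A$ be the true sums of the buyers' and the sellers' types, and let
$$R=(S_B-S_B^\circ)-(S_A-S_A^\circ).$$
With trade, the two sides have total utilities $(S+R)/2$ and $(S-R)/2$. So IR can fail only if $|S|\le\varepsilon\sqrt n$, or $|R|>\varepsilon\sqrt n$, or trade occurs with $S<-\varepsilon\sqrt n$.

Since $\mathbf E[R^2]\le n/\ell^2$, the second event has probability at most $1/(\varepsilon\ell)^2\le\varepsilon/2$. The third loses at least $\varepsilon\sqrt n$ against the first best. By (9), its probability is also at most $\varepsilon/2$.

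**Proof of (c).** We have $|t_i^{\boldsymbol\pi}|\le1$ and $|H_{\boldsymbol\pi}|\le(1+2M)^m$. Payments of block members are therefore bounded by $(1+2M)^m$. Each side's total payment is at most $n$ in absolute value, and each silent group has at least $n/\ell^2$ members. So the silent fees are bounded by $\ell^2(1+(1+2M)^m)$. Since $m\le4\ell^{66}$, all payments are bounded in terms of $\varepsilon$ alone. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Lemma 5.1

Mixed differences add up when a rectangle is subdivided. We may therefore assume $(a'-a)+(b'-b)<b-a'$. For $(v,w)\in[a,a']\times[b,b']$, put
$$\Delta(v,w)=x(v,w)-x(a,w)-x(v,b)+x(a,b).$$
The twins make the same payment. Compute its mixed difference over $[a,v]\times[b,w]$ by Myerson's identity, once for each twin. This gives
$$v\,\Delta(v,w)-\int_a^v\Delta(t,w)\,dt=w\,\Delta(v,w)-\int_b^w\Delta(v,t)\,dt.$$
Since $w-v\ge b-a'$, it follows that
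$$(b-a')\sup|\Delta|\le\big((a'-a)+(b'-b)\big)\sup|\Delta|.$$
The supremum is finite, so it is zero. ∎

### B.2 Proof of Theorem 5.1

Choose disjoint closed intervals $I_1,\dots,I_4$, ordered from left to right, each with positive probability under $F$. Let $f_a=\mathbf 1_{I_a}/F(I_a)$, and let $\mu_a$ be the mean of $F$ conditioned on $I_a$. For the values $(v,w)\sim P=F\otimes F$ of a pair of twins, define
$$\phi(v,w)=\big(f_2(v)-f_1(v)\big)\big(f_4(w)-f_3(w)\big),\qquad U=v+w-\mathbf E_P[v+w].$$
Then $\phi$ is bounded, $\mathbf E_P[\phi]=0$, and $\mathbf E_P[U^2\phi]=2(\mu_2-\mu_1)(\mu_4-\mu_3)>0$. By Lemma 5.1, $\mathbf E_P[\phi x]=0$ whatever the other agents report.

The derivative of $\mathbf E_P[U^2/(1+\theta\phi)]$ at $\theta=0$ is negative. Fix $\theta>0$, depending only on $F$, such that $\theta|\phi|\le1/2$ and
$$\kappa:=\mathbf E_P[U^2]-\mathbf E_P\Big[\frac{U^2}{1+\theta\phi}\Big]>0.$$
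Let $Q$ be the probability measure with density $1+\theta\phi$ with respect to $P$, and let $U'=U/(1+\theta\phi)$. Under $Q$, the variable $U'$ is centered and bounded by $4$, with variance $\mathbf E_P[U^2]-\kappa$. For all reports of the other agents,
$$\mathbf E_Q[x]=\mathbf E_P[x],\qquad\mathbf E_Q[U'x]=\mathbf E_P[Ux].\tag{10}$$

Since $\mathbf E[S]=0$, the surplus is the sum of the variables $U$ of the $k$ pairs and the centered types of the other agents. Let $S'$ be this sum with every $U$ replaced by $U'$. Let $\mathbf E'$ denote expectation when the pairs are drawn independently from $Q$ and the other agents from their priors.

Apply (10) to each summand of $Sx$, one pair at a time. The second identity handles the summand's own pair, if it has one, and the first handles all other pairs. We obtain
$$\mathrm{GFT}=\mathbf E'[S'x]\le\mathbf E'[(S')^+].$$
Let $\sigma_0^2=\operatorname{Var}(F)+\operatorname{Var}(G)>0$. By Fact 3,
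$$\mathrm{GFT}\le\sqrt{\frac{n\sigma_0^2-k\kappa}{2\pi}}+O(1),\qquad\mathrm{FB}=\sqrt{\frac{n\sigma_0^2}{2\pi}}+O(1).$$
The theorem follows with $\gamma=\kappa/(2\sigma_0^2)$. ∎

### B.3 Proof of Theorem 5.2

Let $I$ be any set of $d+1$ agents. Their membership vectors in $\{0,1\}^d$ are linearly dependent. So there are numbers $\lambda_i$, not all zero, with $\sum_{i\in I}\lambda_ip_i=0$ at every profile.

Write $\partial_I=\prod_{i\in I}\partial/\partial z_i$, and fix the reports outside $I$. Myerson's identity reads $p_i(b')-p_i(b)=\int_b^{b'}t\,\partial_ix\,dt$. Hence, for $i\in I$, the mixed difference of $p_i$ over a box in the coordinates $I$ is the integral of $z_i\,\partial_Ix$ over that box. Summing with weights $\lambda_i$ and shrinking the box gives
$$\Big(\sum_{i\in I}\lambda_iz_i\Big)\partial_Ix=0.$$
Thus $\partial_Ix$ vanishes off a hyperplane, and by continuity it vanishes everywhere. Consequently, every mixed difference of $x$ in more than $d$ distinct coordinates is zero.

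Let $\bar z_i=z_i-\mathbf Ez_i$, and consider the polynomial
$$f(\theta)=\mathbf E\Big[x\prod_i(1+\theta\bar z_i)\Big]=\sum_I\theta^{|I|}\,\mathbf E\Big[x\prod_{i\in I}\bar z_i\Big],$$
where $I$ now ranges over all sets of agents. In the term for $I$, replace $x$ by its mixed difference between $z_I$ and an independent copy of $z_I$. This leaves the expectation unchanged, because each added term contains an independent centered factor. So the terms with $|I|>d$ vanish, and $\deg f\le d$.

For $|\theta|\le1$, the product $\prod_i(1+\theta\bar z_i)$ is a probability density with respect to the prior, so $0\le f(\theta)\le1$. Bernstein's inequality applied to $f-1/2$ gives $f'(0)\le d/2$. Finally, since $\mathbf E[S]\le0$,
$$\mathrm{GFT}\le\mathbf E\big[x\,(S-\mathbf E[S])\big]=f'(0)\le d/2.\qquad∎$$
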